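# Finite Query Answering in Horn Description Logics with Transitive Roles, Nominals and Counting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study query answering over the finite models of Horn ontologies that combine transitive roles, role inclusions, inverses, nominals and counting. Without the Horn restriction this problem is undecidable. We show that finite entailment of unions of conjunctive two-way regular path queries is ExpTime-complete for Horn-$\mathcal{SHOIQ}$. It is 2ExpTime-complete for Horn-$\mathcal{SROIQ}$, provided that concepts $\exists r.\mathsf{Self}$ occur only as conclusions or in inclusions whose conclusion is $\bot$. In both cases the data complexity is PTime-complete. These are exactly the bounds known for unrestricted models. The proof rests on a characterisation: once the knowledge base is closed under certain rules, a query is finitely entailed if and only if it matches the canonical model modulo every finite colouring.

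## 1 Introduction

An ontology lets one obtain from incomplete data the answers that hold in all its admissible completions. Among description logics (DLs), Horn logics are particularly attractive for this task because they remain tractable in the size of the data. Ortiz, Rudolph and Šimkus (2011) showed that this holds even for path queries over Horn-$\mathcal{SHOIQ}$ and Horn-$\mathcal{SROIQ}$, the Horn fragments of the logics behind OWL 1 and OWL 2. Their result admits infinite completions. When the modelled world is a database, only finite ones are relevant, and the answers change.

For example, take the assertion $A(a)$ and the axioms $A\sqsubseteq\exists f.A$ and $f\sqsubseteq r$, with $r$ transitive. Every finite model satisfies $\exists x\,r(x,x)$, because some element must be reused. If $f^-$ is functional, then a counting argument also gives $r(a,a)$. Neither conclusion holds in all infinite models. The difficulty of finite query answering lies in the interaction of these two effects.

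Rudolph (2016) proved that finite entailment of unions of conjunctive queries is undecidable for $\mathcal{SHOIF}$. Gogacz, Ibáñez-García and Murlak (2018) proved it 2ExpTime-complete for $\mathcal{SOI}$, $\mathcal{SOF}$ and $\mathcal{SIF}$, and asked for tight bounds for Horn fragments of $\mathcal{SOIF}$. Later decidability results cover $\mathcal{SHOI}$ (Danielski and Kieroński 2019) and classes of path queries over $\mathcal{ALC}$ and some of its extensions (Gutiérrez-Basulto et al. 2022; 2024). None of these logics combines nominals, inverses and counting, and all are intractable in the data.

For Horn logics the established technique is *cycle reversion*, which originates in database theory (Cosmadakis, Kanellakis and Vardi 1990) and was brought to DLs by Rosati (2008). Ibáñez-García, Lutz and Schneider (2013; 2014) used it for finite subsumption in Horn-$\mathcal{SHIQ}$ and finite query answering in Horn-$\mathcal{ALCIF}$. Boneva et al. (2023) handled acyclic path queries over graph schemas by first compiling them into a Horn-$\mathcal{ALCIF}$ TBox. These results do not cover nominals. They also do not cover cyclic queries with transitive roles: in the first half of the example there is no cycle to reverse.

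**Contributions.** We determine the complexity of finite entailment of arbitrary unions of conjunctive two-way regular path queries. It is ExpTime-complete for Horn-$\mathcal{SHOIQ}$, and in particular for Horn-$\mathcal{SOIF}$. It is 2ExpTime-complete for Horn-$\mathcal{SROIQ}$ if $\mathsf{Self}$ is never used as a premise, except to derive $\bot$. The data complexity is PTime-complete in both cases. To our knowledge, decidability for Horn-$\mathcal{SHOIQ}$ was open even for conjunctive queries.

The proof separates the two effects seen in the example. Section 3 accounts for counting by extending cycle reversion to nominals and to runs of the query automaton. Section 4 shows that what remains is a colouring problem on the canonical model, in which number restrictions play no part. This extends the coloured blocking principle (Gogacz and Marcinkowski 2013; Gogacz et al. 2018) and uses a theorem of Herwig and Lascar (2000) on free groups. Section 5 solves the colouring problem by a game. The game tracks only linearly many subqueries at a time, which saves one exponential.

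## 2 Preliminaries

A *role* is a role name $r$ or its inverse $r^-$. A *basic concept* is a concept name, a nominal $\{a\}$, or $\exists r.\mathsf{Self}$, which we identify with $\exists r^-.\mathsf{Self}$. A *type* is a set of basic concepts, read as their conjunction. We take Horn TBoxes in normal form, with axioms
$$t\sqsubseteq s,\qquad t\sqsubseteq\forall r.s,\qquad t\sqsubseteq\exists r.s,\qquad t\sqsubseteq{\le}1\,r.u,\qquad r\sqsubseteq r', \tag{1}$$
$$t\sqsubseteq{\ge}n\,r.s,\qquad t\sqsubseteq\bot,\qquad \mathsf{Tr}(r), \tag{2}$$
where $t,s,u$ are types.

In Horn-$\mathcal{SHOIQ}$, $\mathsf{Self}$ does not occur. Horn-$\mathcal{SROIQ}$ allows $\mathsf{Self}$, role disjointness, and regular sets of inclusions $r_1\circ\dots\circ r_n\sqsubseteq r$. As usual, number restrictions, disjointness and $\mathsf{Self}$ apply only to simple roles (Horrocks, Kutz and Sattler 2006). By Horn-$\mathcal{SROIQ}^-$ we mean the fragment where $\mathsf{Self}$ does not occur in the types $t$ and $u$ above, except in $t\sqsubseteq\bot$. Reflexivity and irreflexivity remain expressible.

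An ABox is a nonempty finite set of assertions $A(a)$ and $r(a,b)$. A knowledge base (KB) is a pair $\mathcal K=(\mathcal T,\mathcal A)$ of a TBox and an ABox. The semantics is standard, with distinct individual names denoting distinct elements.

A *path atom* $L(x,y)$ is given by a nondeterministic automaton with one initial and one final state. Its transitions are labelled with roles, which move along an edge, or with tests $t?$ for $\mathsf{Self}$-free types $t$, which stay in place. The atom holds if an accepting run leads from $x$ to $y$. A *UC2RPQ* is a finite union of existentially closed conjunctions of path atoms. Answer variables are handled by marking the candidate answer with fresh concept names.

We write $\mathcal K\models_{\mathsf{fin}}Q$ if $Q$ holds in all finite models of $\mathcal K$. A model where $Q$ fails is a *counter-model*.

**Theorem 1.** *Finite entailment of UC2RPQs is ExpTime-complete for Horn-$\mathcal{SHOIQ}$ and 2ExpTime-complete for Horn-$\mathcal{SROIQ}^-$. For both logics it is PTime-complete in data complexity. The lower bounds hold for conjunctive queries.*

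Call a KB *basic* if it has only axioms of the forms (1), with no $\mathsf{Self}$ in $t$ or $u$. The following routine reduction is proved in Appendix A.

**Lemma 1.** *Finite UC2RPQ entailment reduces to the case of basic KBs without changing the ABox. The reduction is polynomial for Horn-$\mathcal{SHOIQ}$ and exponential for Horn-$\mathcal{SROIQ}^-$.*

## 3 The canonical network

Fix a basic KB $\mathcal K=(\mathcal T,\mathcal A)$ and a UC2RPQ $Q$. View the automata of $Q$ as one automaton with state set $S$. For $p,q\in S$ introduce a role name $e_{pq}$. In models of $\mathcal K$ we always interpret it as the set of pairs connected by a run from $p$ to $q$. Thus $Q$ is a union of conjunctions of atoms $e_{pq}(x,y)$.

The following *automaton rules* are then valid:

- $r\sqsubseteq e_{pq}$ for each transition $(p,r,q)$;
- $t\sqsubseteq\exists e_{pq}.\mathsf{Self}$ for each transition $(p,t?,q)$, and $\top\sqsubseteq\exists e_{pp}.\mathsf{Self}$;
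- $e_{pq}(x,y)\wedge e_{qq'}(y,z)\to e_{pq'}(x,z)$, restricted to the cases where two of $x,y,z$ coincide.

From now on we use only these roles and the concept names, role names and nominals of $\mathcal T$ and $Q$. Assertions about other symbols can be ignored.

### Closing the knowledge base

We compute a set $\Sigma$ of *statements* and a finite structure $\mathcal C$, the *core*. Statements have the forms
$$t\sqsubseteq s,\qquad t\sqsubseteq{\le}1\,r.s,\qquad t\sqsubseteq\exists R.s,$$
where $R$ is a set of roles, read conjunctively. Initially $\Sigma$ consists of the axioms of these forms. The core is initially the ABox together with all individuals used in nominals, each labelled with its nominal.

In the structures we build, nominals are treated as ordinary labels. We write $\mathrm{tp}(x)$ for the type of $x$ and $\mathrm{rl}(x,y)$ for the set of roles from $x$ to $y$. To *saturate* a structure is to add facts and merge elements as required by the following: the axioms $t\sqsubseteq\forall r.s$ and $r\sqsubseteq r'$, the automaton rules, and the statements of the first two forms in $\Sigma$.

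The following notions refer to the current $\Sigma$ and $\mathcal C$.

- A pair $(R,s)$ *dominates* $(R',s')$ if $R\supseteq R'$ and $s\supseteq s'$.
- A pair $(R,s)$ is *counted at* $t$ if $\Sigma$ contains $t\sqsubseteq{\le}1\,r.s$ for some $r\in R$. Pairs $(R,s)$ and $(R',s')$ *clash at* $t$ if $(R\cap R',s\cap s')$ is counted at $t$.
- A statement $t\sqsubseteq\exists R.s$ is *injective* if $(R^-,t)$ is counted at $s$.
- $\preceq$ is the least preorder on types such that $t\preceq s$ whenever $t\supseteq s$ or $\Sigma$ contains an injective statement $t\sqsubseteq\exists R.s$.
- A type $t$ is *singleton* if $t\preceq s$ for some $s$ that contains a nominal.
- The *inhabited* types form the least family that contains the types of core elements and is closed under passing from $t$ to $s$ along statements $t\sqsubseteq\exists R.s$.

We apply the following rules exhaustively. The procedure *fails* if it merges two individuals.

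**(R1)** Add the statements obtained by enlarging $t$ in any statement, or $s$ in $t\sqsubseteq{\le}1\,r.s$.

**(R2)** Take an element $x$ of any type $t$. Optionally attach a witness $y$ for a statement $t\sqsubseteq\exists R.s$. Optionally attach to $x$ or $y$ a witness $z$ for an existential statement about its type. Saturate this structure. Add $t\sqsubseteq\mathrm{tp}(x)$ and, if $y$ was attached, $t\sqsubseteq\exists\,\mathrm{rl}(x,y).\mathrm{tp}(y)$.

**(R3)** If $t\supseteq s$ and $s\preceq t$, add $s\sqsubseteq t$.

**(R4)** If $\Sigma$ contains $t\sqsubseteq\exists R.s$ and $s\sqsubseteq{\le}1\,r^-.t$ with $r\in R$, and $s\preceq t$, add $s\sqsubseteq\exists R^-.t$ and $t\sqsubseteq{\le}1\,r.s$.

**(R5)** Suppose $\Sigma$ contains injective statements $t_i\sqsubseteq\exists R_i.t_{i+1}$ with $e_{p_ip_{i+1}}\in R_i$ for $0\le i<n$, where $(t_n,p_n)=(t_0,p_0)$. Add $t_i\sqsubseteq\exists(R_i\cup\{e^-_{p_{i+1}p_i}\}).t_{i+1}$ for all $i$.

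**(R6)** Saturate $\mathcal C$. Merge core elements whose types contain a common singleton type.

**(R7)** Let $c,d\in\mathcal C$, and let $\mathrm{tp}(c)\sqsubseteq\exists R.s$ be in $\Sigma$. Suppose that $(R,s)$ clashes at $\mathrm{tp}(c)$ with $(\mathrm{rl}(c,d),\mathrm{tp}(d))$, or that $s$ is singleton and $s\subseteq\mathrm{tp}(d)$. Add the roles $R$ to $(c,d)$ and the concepts $s$ to $d$.

**(R8)** Let $s$ be inhabited and singleton. If no core element $c$ has $s\subseteq\mathrm{tp}(c)$, create one of type $s$. For such a $c$, add $s\sqsubseteq\mathrm{tp}(c)$.

Rules (R3) and (R4) are classical cycle reversion. The idea of applying it after the query automaton has been added to the TBox is due to Boneva et al. (2023). Rule (R5) reverses the runs themselves.

**Lemma 2.** *The procedure takes time polynomial in $|\mathcal A|$ and exponential in $|\mathcal T|+|Q|$. Every finite model $\mathcal I$ of $\mathcal K$ satisfies $\Sigma$ and receives a homomorphism from $\mathcal C$ that fixes the individuals. In particular, if the procedure fails then $\mathcal K$ has no finite model.*

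*Proof.* There are exponentially many statements, and (R8) creates at most one element per type. Each rule can be tested in time polynomial in these quantities and $|\mathcal A|$. For (R5) this is graph reachability. The time bound follows.

The second claim is an invariant of the procedure. While it holds, $t\preceq s$ implies $|t^{\mathcal I}|\le|s^{\mathcal I}|$. So singleton types have at most one instance, and inhabited types have at least one. This justifies all rules except (R4) and (R5).

In (R4), any choice of witnesses is an injection $t^{\mathcal I}\to s^{\mathcal I}$, and hence a bijection. Each element of $s^{\mathcal I}$ is therefore the chosen witness of its unique $r$-predecessor in $t^{\mathcal I}$. This gives both conclusions.

In (R5), witness functions $f_i:t_i^{\mathcal I}\to t_{i+1}^{\mathcal I}$ are likewise bijections. Their composition around the cycle is a permutation of finite order. Going around often enough gives a run from state $p_{i+1}$ at $f_i(d)$ to state $p_i$ at $d$. ∎

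Assume from now on that the procedure succeeds, and let $\Sigma$ and $\mathcal C$ be its result. A type $t$ is *closed* if $s\subseteq t$ whenever $t\sqsubseteq s$ is in $\Sigma$. Let $\mathrm{loop}(t)$ be the set of roles $r$ with $\exists r.\mathsf{Self}\in t$. By (R2), a single element of a closed type is saturated.

For closed $t$, consider the maximal pairs $(R,s)$ such that $t\sqsubseteq\exists R.s$ is in $\Sigma$. Those not dominated by $(\mathrm{loop}(t),t)$ are the *demands* of $t$. We call $s$ the *target* of the demand.

**Lemma 3.** *Let $(R,s)$ be a demand of $t$.*

1. *The two-element structure given by $t,R,s$ is saturated. In particular, $s$ is closed.*
2. *No other demand of $t$ clashes with $(R,s)$ at $t$.*
3. *If $s\sqsubseteq\exists R'.s'$ is in $\Sigma$ and $(R',s')$ clashes with $(R^-,t)$ at $s$, then $(R^-,t)$ dominates $(R',s')$.*
4. *If the demand is injective and $s\preceq t$, then $(R^-,t)$ is an injective demand of $s$.*

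*Proof.* Apply (R2) with $y$ witnessing $(R,s)$. Since $t$ is closed and $(R,s)$ is maximal, saturation changes none of $\mathrm{tp}(x)$, $\mathrm{rl}(x,y)$ and $\mathrm{tp}(y)$. It does not merge $x$ with $y$, for then $(\mathrm{loop}(t),t)$ would dominate $(R,s)$. This proves 1. In 2, a witness $z$ of the other demand is merged with $y$, so the two demands coincide by maximality. In 3, a witness $z$ attached to $y$ is merged with $x$.

For 4, (R4) gives $s\sqsubseteq\exists R^-.t$ and makes this statement injective. Every pair that dominates $(R^-,t)$ clashes with it at $s$. So $(R^-,t)$ is maximal by 3, and it is not dominated by $(\mathrm{loop}(s),s)$ by 1. ∎

If an inhabited type $s$ is closed and singleton, then by (R6) and (R8) exactly one core element has type $s$. Call it $c_s$.

### Networks and colourings

**Definition 1.** A *network* consists of vertices labelled with closed types and a set of *links* $(x,R,y)$. With each link it contains the inverse link $(y,R^-,x)$. For each vertex $x$ it contains the *self-link* $(x,\mathrm{loop}(\mathrm{tp}(x)),x)$. A link $(x,R,y)$ with $e_{pq}\in R$ gives a *step* from $(x,p)$ to $(y,q)$. A *path* is a possibly empty sequence of consecutive steps, and $\leadsto$ denotes reachability by paths.

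A link $(x,R,y)$ *carries* the pair $(R,\mathrm{tp}(y))$. Domination and clashes of links from $x$ refer to these pairs. The core is a network with links $(c,\mathrm{rl}(c,d),d)$.

The *canonical network* $\mathcal U$ is built from the core. For each vertex $x$ and each demand $(R,s)$ of its type, add an $R$-link from $x$ to $c_s$ if $s$ is singleton, and to a fresh child of type $s$ otherwise. Number restrictions are ignored. We shall use two properties of $\mathcal U$:

- **(U1)** If $t\subseteq\mathrm{tp}(x)$ and $t\sqsubseteq\exists R.s$ is in $\Sigma$, then some link from $x$ dominates $(R,s)$.
- **(U2)** The only vertex whose type contains $\mathrm{tp}(c_s)$ is $c_s$.

**Definition 2.** A *colouring* $\chi$ of a network is a map from its vertices to a finite set. A conjunction $P$ *matches modulo* $\chi$ if its variables can be assigned colours so that each atom $e_{pq}(x,y)$ has witnesses $(v,p)\leadsto(w,q)$, where $v$ has the colour of $x$ and $w$ has the colour of $y$. The colouring *avoids* $Q$ if no disjunct of $Q$ matches modulo $\chi$. If such a colouring exists, $Q$ is *avoidable*.

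Different occurrences of a variable may use different vertices of the same colour. For instance, $\exists x\,r^+(x,x)$ is unavoidable on an infinite $r$-chain.

**Theorem 2.** *Let $\mathcal K$ be a basic KB and $Q$ a UC2RPQ on which the procedure succeeds. Then $Q$ has a finite counter-model iff $Q$ is avoidable in $\mathcal U$.*

One direction is immediate. Let $\mathcal I$ be a finite counter-model. By Lemma 2, the homomorphism from $\mathcal C$ extends to a homomorphism $\chi:\mathcal U\to\mathcal I$. Links to $c_s$ are preserved because $s$ has just one instance. Since runs compose, a match modulo $\chi$ would be a match in $\mathcal I$. So $\chi$ avoids $Q$.

For the converse, and again in Section 5, we use the *history* associated with a colouring $\chi$:
$$h(w,q)=\{(\chi(v),p)\ :\ (v,p)\leadsto(w,q)\}.$$
It takes finitely many values and can only grow along steps. Since $(\chi(v),p)\in h(v,p)$, it has the following property.

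- **(H)** If $h(v,p)\subseteq h(w,q)$, then $(v',p)\leadsto(w,q)$ for some $v'$ of the same colour as $v$.

## 4 From colourings to finite counter-models

Fix a colouring $\chi$ of $\mathcal U$ that avoids $Q$. Identifying vertices of the same colour would violate number restrictions. We first build finite *blocks* in which all injective demands are met. We then assemble copies of the blocks into a possibly infinite model, transfer $\chi$ to it, and fold it.

A demand of $\mathrm{tp}(x)$ is *open at* $x$ if no link from $x$ dominates it.

**Definition 3.** A network is *legal* if

- its vertices outside the core have inhabited, non-singleton types;
- each link is a core link, a self-link, a link carrying a demand of its source, or the inverse of such a link;
- no two distinct links from the same vertex clash.

The core is legal because it is saturated.

**Lemma 4.** *In a legal network, a demand open at $x$ clashes with no link from $x$. A legal network that contains the core and has no open demands is a model of $\mathcal K$, and every run of the automaton in this model is a path.*

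*Proof.* A clash with the self-link is excluded by Lemma 3(1). A clash with any other link implies that this link dominates the demand, by (R7), Lemma 3(2) or Lemma 3(3).

For the second claim, interpret concept names by types and roles by links. The label $\{a\}$ occurs only at $a$. So a $\mathsf{Self}$-free type holds at $x$ exactly when it is contained in $\mathrm{tp}(x)$, and every type contained in $\mathrm{tp}(x)$ holds at $x$. All links are saturated, which gives the axioms $t\sqsubseteq s$, $t\sqsubseteq\forall r.s$ and $r\sqsubseteq r'$, as well as the claim about runs. Existential axioms hold because no demand is open. Number restrictions hold because no links clash. ∎

### Completing partial bijections

We use the following known result. A *product* in a group is a set $W_1\cdots W_n$ where each $W_i$ is a single element or a finitely generated subgroup.

**Fact** (Herwig and Lascar 2000; Etedadialiabadi and Gao 2022). *Let $F$ be a free product of finitely many cyclic groups. Consider a finite system of conditions $y\in xW$ and $y\in W$, where $x,y$ are unknowns and the sets $W$ are products. If the system has no solution in $F$, then it has no solution in some finite quotient of $F$.*

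For products $W=gG$ this is the *HL-property*, and longer products reduce to this case by auxiliary unknowns. Herwig and Lascar proved the property for free groups, where it is closely related to a theorem of Ash (1991). It is trivial for finite groups. Etedadialiabadi and Gao proved that free products preserve it.

A *class* is an equivalence class of closed non-singleton types under ${\preceq}\cap{\succeq}$. By (R3), no type in a class properly contains another. A *dart* of a class $\Gamma$ is a triple $\ell=(t,R,s)$, where $t,s\in\Gamma$ and $(R,s)$ is an injective demand of $t$. By Lemma 3(4), $\ell^-=(s,R^-,t)$ is also a dart. It may equal $\ell$.

A *partial cover* $Z$ of $\Gamma$ is a set of vertices divided into fibres indexed by $\Gamma$. For each dart $\ell=(t,R,s)$ it has a partial map $z\mapsto z\ell$ from the fibre of $t$ to the fibre of $s$, such that $z\ell=z'$ iff $z'\ell^-=z$. It is a *cover* if all these maps are total. Its steps lead from $(z,p)$ to $(z\ell,q)$ for $e_{pq}\in R$.

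The *free completion* $Z^+$ is obtained by repeatedly supplying a fresh vertex for each undefined $z\ell$. Thus $Z^+$ is $Z$ with trees attached.

**Lemma 5.** *For each finite partial cover $Z$ and each $k$ there is a finite cover $Z'\supseteq Z$ with the following property. For each set $X$ of at most $k$ vertices of $Z'$, the identity on $Z$ extends to a map $X\cup Z\to Z^+$ that preserves fibres and $\leadsto$.*

*Proof.* Components can be treated separately. So assume that $Z$ is connected, and restrict $\Gamma$ to the corresponding component.

Fix a spanning tree of $\Gamma$. Let $F$ be the group with generators $g_\ell$ and relations $g_\ell g_{\ell^-}=1$, together with $g_\ell=1$ for tree darts. It is a free product of copies of $\mathbb Z$ and $\mathbb Z/2$. Each subgroup $G$ gives a cover $(G\backslash F)\times\Gamma$, where $(Gx,t)\ell=(Gxg_\ell,s)$. The cover $Z^+$ has this form for some subgroup $H$. This subgroup is finitely generated because $Z$ is finite.

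*Paths are described by products.* Consider the finite graph on $\Gamma\times S$ with an edge $(t,p)\to(s,q)$ labelled $g_\ell$ whenever $\ell=(t,R,s)$ is a dart and $e_{pq}\in R$. By (R5) and the maximality of demands, each edge on a cycle has a reverse edge with the inverse label. Hence the labels of paths between two nodes of one strongly connected component form a coset of a finitely generated subgroup. The labels of paths between any two nodes therefore form a finite union of products.

*Choice of a quotient.* Let $n=k+|Z|$ and $k'=n+3n^2|S|^2$. For a normal subgroup $N$ of finite index, put
$$Y=(F/N)\times\Gamma,\qquad Y_0=(HN\backslash F)\times\Gamma.$$
Both $Y$ and $Z^+$ project onto $Y_0$. A vertex of $Y$ *lies over* $z\in Z$ if the two have the same projection.

Take at most $k'$ vertices of $Y$ and introduce one unknown for each. Every instance of $\leadsto$ among them is witnessed by a condition $y\in xW$, with $W$ one of the products above. Lying over $z=(Hg,t)$ is expressed by $y\in Hg$. The resulting system is solvable in $F/N$, and it belongs to a finite family of systems that does not depend on $N$.

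By the Fact, we can choose $N$ so that every system in this family that is solvable in $F/N$ is solvable in $F$. Projecting a solution to $Z^+$ gives:

> (†) Any $k'$ vertices of $Y$ can be mapped to $Z^+$ so that fibres and $\leadsto$ are preserved and vertices lying over $z$ are sent to $z$.

In particular, no vertex lies over two vertices of $Z$. So $Z$ embeds in $Y_0$.

*Rewiring.* Over each $z\in Z$ lie exactly $d=[HN:N]$ vertices. Name them $(z,1),\dots,(z,d)$. Whenever $z\ell=z'$ in $Z$, redefine $(z,i)\ell=(z',i)$. The result $Z'$ is a cover that still projects onto $Y_0$. We identify $Z$ with the vertices $(z,1)$.

Now fix $X$. For each instance of $\leadsto$ in $Z'$ between vertices of $X\cup Z$, choose a witnessing path. If it meets no vertex over $Z$, it is a path of $Y$. Otherwise let $u$ and $u'$ be its first and last vertices over $Z$. The parts before $u$ and after $u'$ are paths of $Y$. The middle part projects to $Y_0$. Its projection lifts to a path of $Y$ from $u$ to some $u''$ that lies over the same vertex as $u'$.

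Apply (†) to $X\cup Z$ together with all these vertices $u,u',u''$. Since $u'$ and $u''$ get the same image, the three parts join into a path of $Z^+$. ∎

### Blocks

A *base* is either the core or a single vertex $\rho_s$ of a closed, inhabited, non-singleton type $s$. A *placement* of the core is its inclusion into $\mathcal U$. A placement of $\rho_s$ sends it to any vertex of $\mathcal U$ whose type contains $s$. A partial map $\theta$ between networks is *monotone* if it preserves $\leadsto$ and satisfies $\mathrm{tp}(x)\subseteq\mathrm{tp}(\theta(x))$.

**Definition 4.** An extension of a base is *$k$-free* if

1. it has the same relation $\leadsto$ between base vertices as the base alone; and
2. every placement of the base extends to a monotone map into $\mathcal U$ on any given set of at most $k$ further vertices.

We repeatedly remove *excursions* from paths. Suppose a path follows a link that carries a demand, makes only self-link steps at the other end, and returns by the inverse link. By Lemma 3(1) and the automaton rules, this part of the path can be replaced by one self-link step.

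**Lemma 6.** *Attaching trees to a $k$-free network preserves $k$-freeness, provided that each new link from a parent to a child carries a demand of the parent.*

*Proof.* Removing excursions, innermost first, shows that $\leadsto$ does not change on old vertices. Given $k$ vertices, replace each new one by the old vertex to which its tree is attached. Extend the placement to these at most $k$ old vertices. By (U1), extend it further to homomorphisms on the trees attached to them.

A path between two given or base vertices either stays in one tree, or consists of an initial part in a tree, a path between two of the selected old vertices or base vertices, and a final part in a tree. The map preserves each part. ∎

**Lemma 7.** *For each $k$, each base has a finite, legal, $k$-free extension with no open injective demands.*

*Proof.* An injective demand with a singleton target has a singleton source. It can therefore occur only at a core element, where it is met by (R7) and (R8).

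For the other targets we process the classes in a linear order that extends $\preceq$. Processing by cardinality also underlies the constructions of Ibáñez-García et al. (2014) and Amarilli and Benedikt (2015). We keep the network finite, legal and $k$-free, with no open injective demand whose target class has been processed. The stage for $\Gamma$ creates only vertices with types in $\Gamma$. Their injective demands have targets in $\Gamma$ or in later classes, so earlier stages are not undone.

The stage for $\Gamma$ first adds a fresh child for each open injective demand whose target is in $\Gamma$ and whose source type is not. By Lemmas 3(1), 4 and 6, the resulting network $\mathcal B$ is legal and $k$-free.

Next, let
$$Z=\{(x,t)\ :\ x\in\mathcal B,\ t\in\Gamma,\ t\subseteq\mathrm{tp}(x)\}.$$
For a dart $\ell=(t,R,s)$, put $(x,t)\ell=(y,s)$ if some link from $x$ to $y$ dominates $(R,s)$. Since $\ell^-$ is injective, $(R,s)$ is counted at $t$. Two such links would clash, so there is at most one. Thus $Z$ is a partial cover.

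We claim that $(x,t)\ell$ is undefined exactly when $\mathrm{tp}(x)=t$ and $(R,s)$ is open at $x$. Only the case $\mathrm{tp}(x)\supsetneq t$ needs an argument. Then $\mathrm{tp}(x)\notin\Gamma$. By (R1), $(R,s)$ is dominated by the self-link of $x$ or by a demand $(R',s')$ of $\mathrm{tp}(x)$. Such a demand is injective, and $s'\preceq s$ because $s'\supseteq s$. So its target is singleton, belongs to an earlier class, or belongs to $\Gamma$. In each case the demand has already been met. This proves the claim.

Take $Z'$ from Lemma 5. Obtain $\mathcal B'$ from $\mathcal B$ by adding the vertices of $Z'\setminus Z$, typed by their fibres. For each edge of $Z'$ that is not in $Z$, add the link given by its dart, identifying $(x,t)\in Z$ with $x$. By the claim, the new links at old vertices carry distinct open demands. So $\mathcal B'$ is legal by Lemmas 3 and 4. It has no open injective demands with targets in $\Gamma$.

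Define $\mathcal B^+$ in the same way from $Z^+$. It is $k$-free by Lemma 6, and paths of $Z^+$ project to paths of $\mathcal B^+$. Given $k$ vertices of $\mathcal B'$, Lemma 5 extends the identity on $\mathcal B$ to a map of these vertices into $\mathcal B^+$. This map can only enlarge types.

It also preserves $\leadsto$. To see this, cut a path at its visits to $\mathcal B$. Steps within $\mathcal B$ are preserved, and so are pieces consisting only of self-link steps. In any other piece, self-link steps can be absorbed into adjacent steps by Lemma 3(1). The piece then becomes a path of $Z'$, to which Lemma 5 applies.

The map is therefore monotone and fixes $\mathcal B$. Both conditions of $k$-freeness pass from $\mathcal B^+$ to $\mathcal B'$. ∎

### Assembling and folding

Put $k=2|Q|\,(2|\mathcal C||S|+1)$. For each base, fix an extension given by Lemma 7 and call it a *block*.

We build a network $\mathcal W$, starting from the block of the core. For each vertex $x$ and each demand $(R,s)$ open at $x$ within its block, we add one link. If $s$ is singleton, it is an *anchored link* $(x,R,c_s)$. Otherwise it is a *free link* to the root of a fresh copy of the block of $\rho_s$, which is then processed in the same way.

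These demands are not injective, so the inverses of the new links clash with nothing. By Lemmas 3(2) and 4, $\mathcal W$ is legal. It has no open demands.

**Lemma 8.** *$Q$ is avoidable in $\mathcal W$.*

*Proof.* Let $X$ be a set of at most $k$ vertices of the finitely many original blocks. We define a map $\theta_X:\mathcal W\to\mathcal U$ top down, beginning with the identity on the core.

Suppose the base of a block copy has been placed. Use one monotone extension of this placement for all copies of vertices of $X$. For each remaining vertex of the copy, use a separate monotone extension. For each free link leaving a vertex $x$, use (U1) at $\theta_X(x)$ to place the root of the child copy.

The map $\theta_X$ preserves steps along free links by construction, and steps along anchored links by (U1) and (U2). Within a block copy it preserves reachability between a base vertex and any vertex, and between any two copies of vertices of $X$.

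Consider a path without anchored links. The block copies form a tree. By Definition 4(1), we can remove, innermost first, all parts of the path that descend through a free link and later return. The remaining path ascends to a highest block copy and then descends. In every other copy it runs between the root and one vertex. Hence $\theta_X$ preserves reachability between its ends, provided that $X$ contains the originals of its first and last vertices in the highest copy.

A shortest path uses anchored links at most $2|\mathcal C||S|$ times, since each use touches $\mathcal C\times S$. Cutting paths at these links shows that any $|Q|$ instances of $\leadsto$ in $\mathcal W$ are preserved by a single $\theta_X$.

Colour each $v\in\mathcal W$ with the finite tuple $(\chi(\theta_X(v)))_X$. Suppose a disjunct of $Q$ matches modulo this colouring. Choose $X$ so that $\theta_X$ preserves the witnesses of all its atoms. The $X$-components of the colours then give a match modulo $\chi$ in $\mathcal U$, a contradiction. ∎

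*Proof of Theorem 2.* Take a colouring of $\mathcal W$ that avoids $Q$, with history $h$. The *profile* of a vertex $v$ consists of its type and the sets $h(v,q)$ for $q\in S$. For each profile that occurs at the root of a block copy, select one such copy.

Let $\mathcal F$ consist of the block of the core and the selected copies. Keep their anchored links, and redirect each free link to the selected root with the same profile. The network $\mathcal F$ is finite and has no open demands. It is legal because the inverses of free links are not counted. By Lemma 4 it is a model of $\mathcal K$.

Redirection preserves the profiles at both ends of a link, so $h$ can only grow along steps of $\mathcal F$ too. By (H), a match of $Q$ in $\mathcal F$ would give a match modulo the colouring in $\mathcal W$. Hence $\mathcal F$ is a finite counter-model. ∎

## 5 Deciding avoidability

We first consider trees. A *sorted tree* is a full binary tree obtained by unfolding a finite graph, whose vertices we call *sorts*. The *bag* of a node $v$ is $\{v,v0,v1\}\times S$. The sort of $v$ determines a set of steps within this bag.

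A *pattern* is a conjunction of atoms $e_{pq}(x,y)$ and *tests* that restrict variables to sets of sorts. Its size is the number of its atoms and variables. Definition 2 applies to patterns: we consider colourings that determine sorts, and require the colour of each variable to satisfy its tests.

**Theorem 3.** *Avoidability of a pattern $P$ in a sorted tree with $n$ sorts is decidable in time $(n+1)^{\mathrm{poly}(|P|+|S|)}$.*

### Bounded labellings

**Definition 5.** A *labelling* assigns to each node a preorder on its bag that contains the steps of that bag. The preorders of a node $v$ and its child $vi$ must agree on $\{vi\}\times S$. Let $\le$ be the transitive closure of the union of all these preorders. The labelling is *bounded* if strict $\le$-chains have bounded length. It *omits* $P$ if $P$ has no ordinary match when $e_{pq}(x,y)$ is read as $(x,p)\le(y,q)$.

Boundedness plays the part of safety in Gogacz et al. (2018). A similar condition characterises finite models of two-way automata (Bojańczyk 2002).

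Two properties follow from the tree structure. First, $\le$ induces on each bag exactly its label. Indeed, a detour leaves and re-enters a bag through one node, on which the adjacent labels agree, so detours can be removed starting from the farthest.

Second, we have *interpolation*. If $(u,p)\le(w,q)$ and exactly one of $u,w$ is in the subtree of $v$, then $(u,p)\le(v,q')\le(w,q)$ for some $q'$.

The next lemma is a form of a theorem of Nešetřil and Ossona de Mendez (2006). Appendix B derives this form.

**Lemma 9.** *Let a union of conjunctive queries be false in a structure of finite treewidth over finitely many unary and binary symbols. Then it is false in some finite homomorphic image of this structure.*

**Lemma 10.** *$P$ is avoidable iff some bounded labelling omits $P$.*

*Proof.* Given a colouring that avoids $P$, order each bag by inclusion of histories. Histories grow along $\le$, and strictly so along strict chains. The labelling is therefore bounded. It omits $P$ by (H).

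Conversely, take a bounded labelling that omits $P$. Form a structure whose elements are the nodes, labelled with their sorts, and the equivalence classes of $\le$. For each state $p$, a binary relation joins $v$ to the class of $(v,p)$. One more relation leads from a class to another whenever they have representatives in a common bag that are strictly increasing.

The bags that meet a given class form a connected set, so this structure has finite treewidth. By boundedness, $(x,p)\le(y,q)$ is expressed in it by a union of conjunctive queries, and so is $P$. Lemma 9 gives a homomorphism to a finite structure where the latter query is false.

Colour each node with its sort and its image. Since $\leadsto$ is contained in $\le$, a match modulo this colouring would satisfy the query in the finite structure. So the colouring avoids $P$. ∎

### The game

Let $P$ have $m\ge1$ variables. A *goal* consists of a nonempty set $V$ of variables and a set $S_\alpha\subseteq S$ for each atom $\alpha$ with exactly one end in $V$. Its *level* is $|V|$. The number $G$ of goals is exponential in $|P|+|S|$.

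Given a labelling, the goal *holds at* $v$ if $V$ can be mapped into the subtree of $v$ so that the tests on $V$ hold and all atoms with an end in $V$ hold. Here an end of $\alpha$ outside $V$ is read as $(v,q')$ for some $q'\in S_\alpha$. The labelling omits $P$ iff the unique goal of level $m$ fails at the root.

A goal can hold in two ways.

*All variables go below one child $vi$.* By interpolation, this means that the *shift* of the goal holds at $vi$. The shift keeps $V$. If $\alpha$ starts in $V$, it replaces $S_\alpha$ with the set of states $q$ such that $(vi,q)\le(v,q')$ for some $q'\in S_\alpha$. If $\alpha$ ends in $V$, the inequality is reversed.

*The variables separate, or some stay at $v$.* A *split* divides $V$ into possibly empty sets $V_\bullet,V_0,V_1$ with $V_0\ne V\ne V_1$. It also chooses a state $q_{\alpha,i}$ for each $i\in\{0,1\}$ and each atom $\alpha$ with exactly one end in $V_i$. Its *parts* are the goals given by the nonempty sets among $V_0,V_1$, with $S_\alpha=\{q_{\alpha,i}\}$.

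The split is *valid* at $v$ if the tests on $V_\bullet$ hold at $v$, and the label of $v$ satisfies every atom $\alpha$ that has an end in $V$ and lies within neither $V_0$ nor $V_1$. For this purpose, a variable in $V_\bullet$ is placed at $v$, an end in $V_i$ is read as $(vi,q_{\alpha,i})$, and an end outside $V$ is read as before.

By interpolation, a goal holds at $v$ iff one of its two shifts holds at the corresponding child, or all parts of some valid split hold at the corresponding children. Shifts and valid splits depend only on the goal and on the sort and label of $v$. They can only grow when the label or the sets $S_\alpha$ grow.

Tracking all goals that must fail would give a doubly exponential automaton. Instead we let an opponent track at most $m$ of them.

The game is played by Eve and Adam. A position records the sort of the current node $v$, the preorder on $\{v\}\times S$ inherited from the parent, and at most $m$ *held* goals. Play starts at the root with the goal of level $m$ and no inherited preorder. A round proceeds as follows.

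1. Eve chooses a label for $v$ that contains its steps and agrees with the inherited preorder.
2. Adam makes up to $m$ *challenges*, one at a time. Each names a held goal and a valid split of it. Eve answers with a part of the split.
3. Adam chooses a child. He then chooses at most $m$ goals among the shifts of the held goals to this child and Eve's answers belonging to this child.

Eve loses if she cannot move. A *thread* is a sequence $(v_j,p_j)$ on consecutive nodes of a branch that is weakly increasing throughout or weakly decreasing throughout. Eve wins an infinite play if no thread increases or decreases strictly infinitely often.

The game has $n\cdot2^{\mathrm{poly}(|P|+|S|)}$ positions. A Büchi automaton with $O(|S|)$ states recognises the plays lost by Eve by guessing a thread. Determinisation gives a parity automaton with $2^{O(|S|\log|S|)}$ states and $O(|S|)$ priorities (Piterman 2007). Parity games are positionally determined, and solvable in time $M^{O(d)}$ for $M$ positions and $d$ priorities (Zielonka 1998). So our game can be solved within the bound of Theorem 3, and if Eve wins then she wins with finite memory. Theorem 3 thus follows from Lemma 10 and the next lemma.

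**Lemma 11.** *Eve wins iff some bounded labelling omits $P$.*

*Proof.* Given such a labelling, Eve plays its labels and answers each challenge with a part that fails. All held goals then fail, so she can always answer. Boundedness gives the winning condition.

Conversely, fix a finite-memory winning strategy. There is a bound $b$ on the number of strict changes of a thread in any play consistent with it. Otherwise some thread would repeat its state, the position and the memory, with a strict change in between. Repeating this segment forever would defeat the strategy.

We run many plays of this strategy in parallel, in the spirit of the token games of Bagnol and Kuperberg (2018). Put $K_j=(8G)^j$ and run $K_m$ plays down all branches. Label each node with the intersection of the labels chosen in these plays. This is a labelling.

*Adam's moves.* At each node we maintain a set of *active* goals. Each active goal of level $j$ has exactly $K_j$ plays as its *keepers*. Each keeper holds a version of the goal with the same variables and possibly larger sets $S_\alpha$. Distinct active goals of one level have disjoint sets of keepers, so each play holds at most $m$ goals. At the root, all plays keep the goal of level $m$.

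At a node $v$, go through all active goals and all their splits that are valid for the intersection label. Consider one such split, of a goal of level $j$. It is valid in every keeper too. For each keeper, look up the answer that the strategy would give to this challenge next. At least $K_j/2$ keepers would give the same part, say of level $j'<j$ and belonging to child $i$.

If this goal is already recorded for child $i$, do nothing. Otherwise record it. Among the agreeing keepers, choose $K_{j'}$ that keep no active or recorded goal of level $j'$. This is possible because there are at most $G$ active and $2G$ recorded goals, whereas
$$K_j/2\ \ge\ 4G\,K_{j'}\ \ge\ 3G\,K_{j'}+K_{j'}.$$
Make the challenge in the chosen plays only, and let them keep the recorded goal. A play is challenged at most once for each level below $m$, so one further challenge is always legal.

The active goals at a child are the shifts of the active goals at $v$, computed in the intersection label, and the goals recorded for this child. If a goal arises several times, retain just one of its sets of keepers. In each play Adam holds on to the goals it keeps. The invariant is preserved, since the shift computed in a keeper contains the shift computed in the intersection.

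*The labelling omits $P$.* Suppose an active goal holds at some node, and choose such a match of least depth below its node. If the match uses a shift, this shift is active and holds at a child. If it uses a valid split, then some part of the split was recorded, and this part is active and holds at a child. Both cases contradict minimality.

*The labelling is bounded.* Each of its threads is a thread in all plays, and each strict change is strict in some play. So its threads have at most $bK_m$ strict changes.

Suppose there were arbitrarily long strict chains. A strict chain has at most $|S|$ elements per node. Descend from the root, always entering the subtree that contains more elements of the chain. This yields arbitrarily many nodes $u_1,u_2,\dots$ on one branch and chain elements $y_1,y_2,\dots$ such that $y_i$ lies in the subtree of $u_i$ but not in that of $u_{i+1}$.

By the Erdős–Szekeres theorem we may assume that the $y_i$ are monotone, say increasing. Interpolation gives $z_{i+1}\in\{u_{i+1}\}\times S$ with $y_i\le z_{i+1}\le y_{i+1}$. Then $z_i\le z_{i+1}$ and $z_i<z_{i+2}$. Interpolating at the intermediate nodes gives threads with arbitrarily many strict changes, a contradiction. ∎

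### Back to knowledge bases

*Proof of Theorem 1.* The lower bounds are in Appendix C. For the upper bounds, by Lemma 1 it suffices to decide the problem for basic KBs in time
$$(|\mathcal A|+1)^{\mathrm{poly}(|\mathcal T|+|Q|)}.$$
Run the procedure of Section 3. If it fails, $Q$ is finitely entailed. Otherwise, by Theorem 2, we must decide whether $Q$ is avoidable in $\mathcal U$.

Refining a colouring preserves avoidance, and finitely many colourings have a common refinement. So finitely many patterns can be avoided simultaneously iff each can be avoided. In particular, we can treat each disjunct $P$ of $Q$ separately.

Deleting the core from $\mathcal U$ leaves a forest. Let the sort of a vertex consist of its type and, for a root, its link to its parent in the core. The sort determines the subtree of the vertex and all steps between the vertex and the core.

We encode the forest as a sorted tree. Replace each vertex with $d$ children by a path of $d+1$ copies, each carrying at most one child. Join equal states of consecutive copies by steps in both directions. Hang the trees on a path of dummy nodes without steps, and pad with further dummy nodes. Tests confine variables to first copies. The number of sorts is polynomial in $|\mathcal A|$ and exponential in $|\mathcal T|+|Q|$. Theorem 3 thus decides avoidability in the forest.

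We can now compute $\leadsto$ on $\mathcal C\times S$. It is generated by core steps and by detours through the forest. A detour between two given elements of $\mathcal C\times S$ is described by one of finitely many patterns with one atom, two variables and two tests. Such a pattern has a match iff it is unavoidable.

A *reduct* of $P$ is a pattern obtained as follows. First replace some variables with core elements. An atom both of whose ends are still variables may be kept. For every atom $e_{pq}(x,y)$ that is not kept, choose $(c,p')\leadsto(c',q')$ with $c,c'\in\mathcal C$, and replace the atom by two conditions.

- If $x$ is a core element, require $(x,p)=(c,p')$. Otherwise choose a state $p''$ and add an atom $e_{pp''}(x,x')$ with $x'$ fresh, together with the test that there is a step from $(x',p'')$ to $(c,p')$.
- Treat $(c',q')$ and $(y,q)$ symmetrically.

A reduct with no variables counts as unavoidable. Consider a colouring that determines sorts and gives each core element its own colour. Cutting witnessing paths at their first and last visits to the core shows that $P$ matches modulo this colouring in $\mathcal U$ iff some reduct does so in the forest.

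Hence $P$ is avoidable iff all its reducts are. There are $(2|\mathcal C||S|)^{O(|P|)}$ reducts, each of size $O(|P|)$. Applying Theorem 3 to each gives the required bound. ∎

## 6 Conclusions and Discussion

For Horn-$\mathcal{SHOIQ}$ and Horn-$\mathcal{SROIQ}^-$, assuming a finite world changes the answers to path queries but not the complexity of computing them. The ExpTime bound is tight for every logic between $\mathcal{ELI}$ and Horn-$\mathcal{SHOIQ}$. The algorithm never constructs a counter-model, and we have not bounded the size of the one provided by the proof.

Our results do not cover Horn-$\mathcal{SROIQ}$ with $\mathsf{Self}$ in arbitrary premises, where a further counting effect appears. Let $r$ and $s$ be symmetric, total and functional, and assume $r(a,a)$ and $\exists r.\mathsf{Self}\sqsubseteq\{a\}$. Then $r$ is an involution with exactly one fixed point, so every finite model has odd size and satisfies $\exists x\,s(x,x)$. Our rules perform no such parity arguments. Whether finite entailment remains decidable in their presence is left open.

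## A Proof of Lemma 1

First replace each number $n\ge2$ in an at-least restriction with $2$. Every counter-model of the original KB remains one. Conversely, Horn axioms are preserved by direct powers, with individuals interpreted diagonally. The $j$th power of a finite counter-model of the new KB has at least $2^j$ witnesses for each such restriction. It projects homomorphically onto that counter-model, so it does not satisfy $Q$. For large $j$ it is a finite counter-model of the original KB.

Next replace $t\sqsubseteq{\ge}2\,r.s$ with $t\sqsubseteq\exists r_1.s$ and $t\sqsubseteq\exists r_2.s$, for fresh disjoint subroles $r_1,r_2$ of $r$. Restrictions with $n\le1$ are existential or vacuous.

Remove each disjointness axiom and each axiom $t\sqsubseteq\bot$, adding to $Q$ a disjunct that expresses its violation. A concept $\exists r.\mathsf{Self}$ in $t$ becomes an atom $r(x,x)$.

Finally, for each role $r$ there is an automaton $B_r$ with the following property: closing an interpretation under the role axioms makes $r$ hold exactly along the paths accepted by $B_r$ (Horrocks et al. 2006). Its size is exponential in general, and polynomial if transitivity is the only kind of complex inclusion.

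Replace each axiom $t\sqsubseteq\forall r.s$ with axioms that propagate the states of $B_r$ as fresh concept names. Here $t$ implies the initial state, and each final state implies $s$. Substitute $B_r$ for each $r$-transition in $Q$. Drop transitivity and complex inclusions, and keep the axioms $r\sqsubseteq r'$.

An old counter-model expands to a new one. Closing a new counter-model under the role axioms gives an old one, because simple roles do not change. Both operations preserve the domain. ∎

## B Proof of Lemma 9

We use two facts. First, for all $w$ and $k$, finite graphs of treewidth at most $w$ have colourings with boundedly many colours in which any $k$ colours induce a graph of tree-depth at most $k$ (Nešetřil and Ossona de Mendez 2006). Second, over a finite signature there are only finitely many finite structures of tree-depth at most $k$, up to homomorphic equivalence (ibid.; Rossman 2008).

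Let $\mathcal S$ be the structure, and let $k$ bound the number of variables in a disjunct of the query. By compactness, $\mathcal S$ has a finite colouring $\gamma$ that has the above property on all finite substructures. For a set $I$ of at most $k$ colours, let $\mathcal S_I$ be the substructure they induce.

By the second fact, some finite substructure $\mathcal F_I$ of $\mathcal S_I$ receives homomorphisms from all finite substructures of $\mathcal S_I$. Compactness then gives a homomorphism $f_I:\mathcal S_I\to\mathcal F_I$.

Map each element $v$ to $(\gamma(v),(f_I(v))_{I\ni\gamma(v)})$. The image is finite. A match in the image would use a set $I$ of at most $k$ colours, and its $I$-components would form a match in $\mathcal F_I\subseteq\mathcal S$. So there is none. ∎

## C The lower bounds in Theorem 1

Instance checking is PTime-hard in the data for $\mathcal{EL}$ (Calvanese et al. 2006) and ExpTime-hard for $\mathcal{ELI}$ (Baader, Brandt and Lutz 2008). Both bounds carry over to finite models by the finite model property of $\mathcal{ALCI}$.

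For 2ExpTime-hardness we use the role-doubling technique of Kazakov (2008). Take an alternating machine with configurations of length $2^n$. Configurations have end markers that the head never visits. Each has two successors, and halting configurations repeat. A symbol of the $j$th successor is determined by $j$ and three consecutive symbols of the current configuration.

The TBox generates an $r$-tree from one individual. An $n$-bit counter, with a concept name for each value of each bit, is incremented along $r$ modulo $2^n$. An element with the maximal counter value has two successors, marked $J_0$ and $J_1$. Any other element has one successor, which inherits its mark. The first $2^n$ elements spell the initial configuration and are marked $\mathit{Init}$. The inclusions $r\sqsubseteq r_0$ and $r_i\circ r_i\sqsubseteq r_{i+1}$ make $r_n$ join corresponding cells of successive configurations.

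Universal restrictions pass each symbol to the neighbouring cells, and pass the resulting triples along $r_n$. There a triple and the mark $J_j$ determine the new symbol.

A head cell in an accepting state is marked $\mathit{Acc}$. From a cell marked $\mathit{Acc}$ and $J_j$, a mark $\mathit{Acc}_j$ is sent along $r_n^-$ to the corresponding cell and its immediate neighbours. One of these is the previous head cell. A head cell gets $\mathit{Acc}$ if its state is existential and it has one of $\mathit{Acc}_0,\mathit{Acc}_1$, or if its state is universal and it has both.

This Horn KB has polynomial size and does not use $\mathsf{Self}$. Its least model satisfies $\exists x\,(\mathit{Init}(x)\wedge\mathit{Acc}(x))$ iff the machine accepts. The last step of Appendix A turns the KB into an $\mathcal{ALCHI}$ KB while preserving the domains of counter-models. By the finite model property of $\mathcal{ALCHI}$, finite and unrestricted entailment of this query coincide. ∎
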